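# Learning K-CNF in an Infinite Attribute Space by Comparing Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Blum's theorem that $K$-CNF formulas of $r$ clauses can be learned over an infinite attribute space with at most $(rK+1)(n+1)^K$ mistakes, where $n$ is the size of the largest example. The learner predicts with all clauses that separate one of its stored negative examples from its stored positive ones. A dimension count, which treats negated and unnegated attributes alike, bounds its mistakes by $r\binom{2n+K}{K}$. The same count sharpens the bounds for Blum's own procedures and shows that his procedure for monotone formulas is optimal.

**Keywords:** Mistake bounds, infinite attribute spaces, $K$-CNF, two families theorem.

## 1 Introduction

Imagine a program that learns to sort documents by their keywords. Each document has at most $n$ keywords, but new keywords never stop arriving. If the sorting rule is a $K$-CNF formula, it is natural to try the method of Valiant (1984) and predict with every clause that no positive example has refuted. Unfortunately, the clause $\overline{a}$ survives for every keyword $a$ not yet seen, so each new keyword can cause another mistake.

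Blum (1992) introduced the infinite-attribute model for such situations. His main result (Theorem 2 of that paper) is that a polynomial-time learner can still handle any $K$-CNF formula of $r$ clauses with at most $(rK+1)(n+1)^K$ mistakes. His algorithm grows clauses from partial clauses called seeds, using different mechanisms for negated and unnegated attributes. The proof maintains an invariant about seeds and tracks a weighted cost as clauses are created, split and discarded.

Another route to learnability is the general conversion of Blum, Hellerstein, and Littlestone (1991), applied to Winnow (Littlestone, 1988). This has a much better dependence on $n$, but needs the analyses of both Winnow and the conversion. One can also run the Perceptron algorithm over conjunctions of attributes (see Khardon et al., 2001), but the direct margin estimate is quadratic in $r$ and does not recover Blum's bound.

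In this paper we make just one change to Valiant's method: a clause is used only if it explains some negative example on which the learner has erred. There are no seeds or costs, and the hypothesis is described in one sentence. In the analysis, we compare each example with the negative example being explained, after which the signs of the literals no longer matter. What remains is to observe that a certain matrix is triangular.

Both tools have a history. Taking differences with negative counterexamples is the idea behind the monotone theory of Bshouty (1995), who used it with membership queries. Our Lemma 1 is the skew form of the two families theorem of Bollobás (1965), due to Frankl (1982) and Kalai (1984) following Lovász (1977). We prove it in full, by a variant of the polynomial argument of Blokhuis (1990). The contribution here is to show that these two ideas give Blum's theorem almost immediately.

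## 2 The model

An *example* is a finite subset of a possibly infinite set of *attributes*. The literal $a$ is true on example $\mathbf{x}$ if $a\in\mathbf{x}$, and the literal $\overline{a}$ is true otherwise. We fix $K\ge1$, and a *clause* will always mean a disjunction of at most $K$ literals. A clause is *monotone* if it has no negated attribute. A *$K$-CNF formula* is a conjunction of clauses. The empty clause is false and the empty conjunction is true. We say that a clause or formula *accepts* the examples on which it is true and *rejects* the others.

An adversary chooses a target $K$-CNF formula $f$ of $r$ clauses. The examples that $f$ accepts are *positive* and the rest are *negative*. In each stage the adversary presents an example, the learner predicts its label, and the true label is revealed. Throughout, we consider an arbitrary finite sequence of stages and let $n$ be the largest number of attributes in any of its examples. For fixed $K$, the number of mistakes must be polynomial in $n$ and the size of $f$. The time per stage must be polynomial in the size of $f$ and the written length of the longest example. The learner is told neither $r$ nor $n$.

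We write $\mathbf{x}\triangle\mathbf{y}$ for the set of attributes belonging to exactly one of $\mathbf{x}$ and $\mathbf{y}$. It has at most $2n$ elements.

## 3 The learning algorithm

The procedure is as follows.

LEARN-BY-SEPARATION

1. Store each example on which a mistake is made, together with its label.
2. Predict with the conjunction $h$ of all clauses that reject some stored negative example and no stored positive example.

Notice that *at most $r$ negative examples are ever stored*. If $h$ accepts a negative example $\mathbf{y}$, then a clause of $f$ that rejects $\mathbf{y}$ is missing from $h$. Storing $\mathbf{y}$ puts this clause into $h$ permanently, since it rejects no positive example.

This already settles the case $K=1$. After the first mistake on a positive example $\mathbf{x}$, each clause of $h$ is either an attribute of $\mathbf{x}$ or the negation of an attribute of a stored negative example. There are at most $n+rn$ such clauses, and each further mistake on a positive example removes one for good. The total is at most $r+1+n+rn=(r+1)(n+1)$ mistakes, which is Blum's bound.

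### 3.1 General K-CNF

A clause that rejects $\mathbf{y}$ has all its literals false on $\mathbf{y}$, and a literal changes value exactly when its attribute does. So:

> A clause that rejects $\mathbf{y}$ accepts $\mathbf{x}$ if and only if it mentions an attribute of $\mathbf{x}\triangle\mathbf{y}$. $\quad(*)$

This turns a sequence of mistakes into a sequence of pairs of sets, which we can count.

**Lemma 1** *Let $U_1,\dots,U_T$ be sets of size at most $d$, and $B_1,\dots,B_T$ sets of size at most $k$. If each $B_t$ is disjoint from $U_t$ but meets all of $U_1,\dots,U_{t-1}$, then $T\le\binom{d+k}{k}$.*

**Proof:** Rename the elements as positive integers. Define points $u_s\in\mathbb{R}^d$ and polynomials $g_t$ on $\mathbb{R}^d$ by

$$\prod_{a\in U_s}\Bigl(1-\frac za\Bigr)=1+u_{s1}z+\dots+u_{sd}z^d,\qquad g_t(v)=\prod_{b\in B_t}\bigl(1+v_1b+\dots+v_db^d\bigr).$$

Then $g_t(u_s)=\prod_{b\in B_t}\prod_{a\in U_s}(1-b/a)$, which is zero exactly when $B_t$ meets $U_s$. The matrix $(g_t(u_s))$ is therefore triangular with nonzero diagonal, so $g_1,\dots,g_T$ are linearly independent. They lie in the space of polynomials of degree at most $k$ in $d$ variables, which has dimension $\binom{d+k}{k}$. ∎

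**Theorem 1** *On any $K$-CNF formula of $r$ clauses, LEARN-BY-SEPARATION runs in polynomial time per stage and makes at most*

$$\min\left\{\,r\binom{2n+K}{K},\ (rK+1)(n+1)^K\right\}$$

*mistakes.*

**Proof:** At each mistake on a positive example, choose a clause of $h$ that rejects the example. This clause also rejects some stored negative example, to which we charge the mistake.

Let $\mathbf{x}_1,\dots,\mathbf{x}_{T-1}$ be the examples charged to $\mathbf{y}$, in order of arrival, and let $c_1,\dots,c_{T-1}$ be the chosen clauses. Complete the list with $\mathbf{x}_T=\mathbf{y}$ and a clause $c_T$ of $f$ that rejects $\mathbf{y}$. Each $c_t$ rejects $\mathbf{y}$ and $\mathbf{x}_t$. It accepts $\mathbf{x}_1,\dots,\mathbf{x}_{t-1}$, because it belongs either to $f$ or to a hypothesis formed after those positive examples were stored.

By $(*)$, Lemma 1 applies with $U_t=\mathbf{x}_t\triangle\mathbf{y}$ and $B_t$ the set of attributes mentioned in $c_t$. Hence $T\le\binom{2n+K}{K}$. Every mistake is on one of these lists, and there are at most $r$ lists, which proves the first bound.

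We have already proved the second bound for $K=1$. For $K\ge2$ it follows from the first, since

$$\binom{2n+K}{K}=\prod_{i=1}^K\Bigl(\frac{2n}{i}+1\Bigr)\le 2(n+1)^K.$$

For the running time, suppose $M$ examples are stored, and let $S$ be their union. A clause of $h$ rejects a stored example, so it negates no attribute outside $S$. Deleting its unnegated attributes outside $S$ changes none of its values on stored examples, and so gives a clause of $h$ that implies it. Thus $h$ is equivalent to the conjunction of its clauses over $S$. These can be found by testing at most $(2nM+1)^K$ candidates against the stored examples. ∎

This completes the proof of Blum's result. By exchanging the labels, we also learn $K$-DNF formulas of $r$ terms with the same bounds.

Listing the candidates takes time with an exponent quadratic in $K$, but the usual search for a small hitting set makes the exponent linear. By $(*)$, $h$ rejects $\mathbf{x}$ exactly when, for some stored negative $\mathbf{y}$, there is a set of at most $K$ attributes that misses $\mathbf{x}\triangle\mathbf{y}$ and meets $\mathbf{x}'\triangle\mathbf{y}$ for every stored positive $\mathbf{x}'$. To find one, pick a set $\mathbf{x}'\triangle\mathbf{y}$ not yet met, try each of its elements outside $\mathbf{x}\triangle\mathbf{y}$, and recurse to depth $K$. This examines at most $r(2n+1)^K$ sets in all.

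## 4 Reducing the bounds for the original procedures

Blum states his bound for a particular procedure. Nothing in this section is needed for Theorem 1, but Lemma 1 applies to that procedure too, and improves its bound. The procedure can be described as follows.

LEARN-K-CNF (Blum, 1992)

1. Predict with the conjunction of a list of clauses, which initially holds only the empty clause.
2. After a mistake on a positive example $\mathbf{x}$, remove each listed clause $c$ that rejects $\mathbf{x}$. If $c$ has fewer than $K$ literals, put in its place the clauses $c\vee a$ for all $a\in\mathbf{x}$.
3. After a mistake on a negative example $\mathbf{y}$, append the clause $\bigvee_{a\in N}\overline{a}$ for each $N\subseteq\mathbf{y}$ with $1\le|N|\le K$.

**Theorem 2** *On any $K$-CNF formula with at most $r$ non-monotone clauses, the number of mistakes made by LEARN-K-CNF is at most*

$$\binom{n+K}{n}+r\left[1+\sum_{m=1}^K\binom nm\binom{n+K-m}{n}\right]\ \le\ (rK+1)(n+1)^K.$$

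**Proof:** Call the initial clause and the clauses appended in step 3 *roots*, counting repeated copies separately. Every listed clause descends from a root by the addition of unnegated attributes.

For negative examples we follow Blum's argument. Once the negated part of a target clause $c$ has been a root, the list always holds a subclause $c'$ of $c$ descended from that root. Indeed, if $c'$ rejects a positive example $\mathbf{x}$, then $c$ has an unnegated attribute $a\in\mathbf{x}$ that is not a literal of $c'$, and step 2 supplies $c'\vee a$. So if a negative example is wrongly accepted, any target clause rejecting it has a negated part that has not yet been a root. This clause is non-monotone, and step 3 now makes its negated part a root. There are thus at most $r$ such mistakes.

Charge each mistake on a positive example to the root of a listed clause that rejects it. Suppose a root of $m$ literals is charged for $\mathbf{x}_1,\dots,\mathbf{x}_T$, in that order, through clauses $c_1,\dots,c_T$. The root rejects all these examples. For $s<t$, every descendant of the root listed after the update on $\mathbf{x}_s$ accepts $\mathbf{x}_s$, and so $c_t$ does. Hence the set of unnegated attributes of $c_t$ misses $\mathbf{x}_t$ and meets $\mathbf{x}_1,\dots,\mathbf{x}_{t-1}$. Lemma 1 gives $T\le\binom{n+K-m}{n}$.

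Summing over the roots and adding the mistakes on negative examples gives the left-hand side. For the inequality, use $\binom{n+j}{n}\le(n+1)^j$ and $\binom nm<(n+1)^m$ for $m\ge1$. Each of the $K$ summands is then at most $(n+1)^K-1$. ∎

On a monotone target, step 3 never occurs and the procedure is Blum's LEARN-MONOTONE-K-CNF. Taking $r=0$ improves his bound for it from $(n+1)^K$ to $\binom{n+K}{K}$.

No deterministic learner has a smaller bound in terms of $n$ and $K$, as the standard extremal example for Lemma 1 shows. Take a set $W$ of $n+K$ attributes. For each $n$-element set $\mathbf{x}\subseteq W$, the monotone clause $\bigvee_{a\in W\setminus\mathbf{x}}a$ rejects $\mathbf{x}$ and accepts every other $n$-element subset of $W$. Every labeling of these $\binom{n+K}{K}$ examples therefore agrees with some monotone $K$-CNF formula, and an adversary can force a mistake on each one.

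## 5 Conclusions

To learn $K$-CNF over infinitely many attributes, it is enough to restrict Valiant's method to clauses that explain an earlier mistake. At most $r$ negative examples need explaining. Relative to any one of them, a clause behaves like a polynomial of degree at most $K$ in $2n$ variables, however large the attribute space is.

The count is exact for monotone formulas when the number of clauses is unrestricted. For targets with few clauses, it does not give the logarithmic dependence on $n$ that multiplicative updates provide. It would be interesting to know whether an equally direct rule can achieve that dependence.
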